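\documentclass[11pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\KL}{\operatorname{KL}}
\renewcommand{\hat}{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Iterated Logarithms of Gap Ratios in\\ Large-Scale Best-Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much of the iterated logarithm in the sample complexity of lil-KLUCB is needed. Let $h_2\geq\dots\geq h_n$ be the hardnesses of the suboptimal arms, essentially their inverse Chernoff informations. The best known guarantees for a single algorithm add the two-arm term $h_2\log\log h_2$ to the gap-entropy bound. We give an algorithm, for bounded or sub-Gaussian rewards, that replaces this term by $\sum_i h_i\log(1+\ell_i)$. The \emph{jump} $\ell_i$ is the logarithm of the factor by which arm $i$ increases the total hardness of the arms below it. Up to constants the new bound is never larger, and it can be smaller by an unbounded factor. We prove two matching lower bounds for error probability $\delta\leq0.1$, valid for Bernoulli arms with best mean at most $0.9$ and for unit-variance Gaussian arms. First, every algorithm pays the new bound on some instance whose jumps are within a factor two of those of any given instance. Second, on the instances with $\ell_m\leq L_m$ for all $m$, where $L_m\geq2$, the best achievable ratio to the instance-wise optimum is of order $1+\max_m \log L_m/(m\log\delta^{-1})$.
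\end{abstract}

\section{Iterated Logarithms in Bandits with Many Arms}

This paper asks how far the guarantee of the lil-KLUCB algorithm of Mankoff, Nowak and T\'anczos \cite{MNT} can be improved. Their algorithm was designed for crowdsourcing contests with thousands of entries. It finds the best of $n$ arms with rewards in $[0,1]$, with error probability of order $\delta$, from roughly
\begin{equation}\label{eq:mnt}
h_2\log n+\sum_{i\geq2}h_i\log(\delta^{-1}\log h_i)
\end{equation}
samples. Here $h_i$ is essentially the inverse Chernoff information between the best arm and the $i$th best. They attribute the factor $\log\log h_i$ to the law of the iterated logarithm.

More is known for Gaussian rewards, where $h_i$ is of the order of the inverse squared gap. Let $H=\sum_{i\geq2}h_i$, and let $\Ent$ be the gap entropy of Chen and Li \cite{CL16}. Two recent papers \cite{AKL,YZZ} prove that the best algorithm tailored to an instance takes $\Theta(H(\log\delta^{-1}+\Ent))$ samples. They also show that one algorithm achieves, on all instances, the order
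\begin{equation}\label{eq:sota}
H(\log\delta^{-1}+\Ent)+h_2\log\log h_2\ .
\end{equation}
These results leave two questions.
\begin{enumerate}[leftmargin=*]
\item[(i)] The last term of \eqref{eq:sota} is justified by Farrell's lower bound \cite{Farrell}, which covers two arms. Is it the right price for not knowing the gaps when there are more arms?
\item[(ii)] On which families of instances can one algorithm match every tailored algorithm up to a constant factor, with no additive term?
\end{enumerate}
The answer to (i) is no, already for three arms. Our algorithm, called {\bf KL-Ladder}, has sample complexity of order
\begin{equation}\label{eq:new}
H(\log\delta^{-1}+\Ent)+\sum_{i\geq2}h_i\log(1+\ell_i)\ ,\qquad \ell_i=\log\Big(1+\frac{h_i}{1+\sum_{j>i}h_j}\Big)\ .
\end{equation}
The iterated logarithm is now taken of a \emph{ratio} of hardnesses. Each eliminated arm reveals a scale at which the means really differ, and the union bound over scales can be restarted from there.

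For Bernoulli arms with best mean at most $0.9$, and for Gaussian arms, we show that \eqref{eq:new} is optimal in a local minimax sense. In the same models we answer (ii) for families defined by upper bounds on the jumps $\ell_m$. At fixed $\delta$, a constant factor is achievable exactly when the bound on $\ell_m$ grows at most exponentially in the rank $m$. Polynomial gap profiles, which \cite{MNT} uses to illustrate large contests, have bounded jumps, so for them the additive term disappears.

Section~\ref{sec:main} presents the algorithm and the results, and compares them with earlier work. Section~\ref{sec:error} contains the main technical step, a bound on the total error of infinitely many trials. Section~\ref{sec:cost} bounds the number of samples, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:profiles} applies the results to models of large contests.

\section{Problem Statement and Main Results}\label{sec:main}

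There are $n\geq2$ arms, and we write $[n]=\{1,\dots,n\}$. All rewards are independent, and those of arm $i$ are identically distributed with mean $\mu_i\in[0,1]$. In the analysis we order the arms so that $\mu_1>\mu_2\geq\dots\geq\mu_n$, and put $\Delta_i=\mu_1-\mu_i$. We treat two settings together, each with an increasing function $\theta$.
\begin{itemize}[leftmargin=*]
\item \emph{Bounded setting.} Rewards lie in $[0,1]$, and $\theta(x)=\frac2\pi\arcsin\sqrt x$. An instance is \emph{regular} if its arms are Bernoulli with means at most $\bar\mu=0.9$.
\item \emph{Sub-Gaussian setting.} Rewards are $1$-sub-Gaussian, and $\theta(x)=x/2$. An instance is \emph{regular} if its arms are Gaussian with unit variance. Here we put $\bar\mu=1$.
\end{itemize}
The upper bound holds for all instances, and the lower bounds concern regular ones.

An algorithm is \emph{$\delta$-correct} if, on every instance of the setting, it stops almost surely and returns the best arm with probability at least $1-\delta$. Throughout, $\delta\in(0,0.1]$. Let $T_{\mathcal A}(\mu)$ be the expected number of samples of algorithm $\mathcal A$, averaged over the labelings of the arms. As in \cite{CL16}, the instance-wise optimum $\OPT(\mu,\delta)$ is the infimum of $T_{\mathcal A}(\mu)$ over $\delta$-correct $\mathcal A$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such factors.

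Write $\theta_i=\theta(\mu_i)$. The \emph{hardness} of arm $i\geq2$ is $h_i=(\theta_1-\theta_i)^{-2}\geq1$. In the sub-Gaussian setting $h_i=4\Delta_i^{-2}$. In the bounded setting $h_i\asymp\max\{1,1/D_i^*\}$, where $D_i^*$ is the Chernoff information between Bernoulli laws with means $\mu_1$ and $\mu_i$ (Lemma~\ref{lem:basic} in the Appendix).

The \emph{scale} of a number $x\geq1$ is $\lfloor\log_4x\rfloor$. Let $k_i$ be the scale of $h_i$, and define
\[
H=\sum_{i\geq2}h_i\ ,\qquad H_k=\sum_{i:\,k_i=k}h_i\ ,\qquad \Ent=\sum_{k:\,H_k>0}\frac{H_k}H\log\frac H{H_k}\ .
\]
The \emph{tail sums} are $G_i=1+\sum_{j>i}h_j$ for $i\in[n]$, and the \emph{jumps} are $\ell_i=\log(G_{i-1}/G_i)$ for $i\geq2$. Finally, let
\[
F_0=H(\log\delta^{-1}+\Ent)\ ,\qquad J=\sum_{i\geq2}h_i\log(1+\ell_i)\ ,\qquad F=F_0+J\ .
\]
Changing the $h_i$ by bounded factors changes $\Ent$ and each $\ell_i$ by $O(1)$. So in the bounded setting, $F$ keeps its order if it is computed from the numbers $\max\{1,1/D_i^*\}$.

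The algorithm uses standard subroutines, which are constructed in Lemma~\ref{lem:sub} in the Appendix. Every call draws fresh samples from all the arms it involves.
\begin{itemize}[leftmargin=*]
\item $\mathrm{Compare}(a,b,\epsilon,\eta)$ answers yes with probability at most $\eta$ if $\theta_a-\theta_b\leq\epsilon$, and with probability at least $1-\eta$ if $\theta_a-\theta_b\geq2\epsilon$. It takes at most $C\epsilon^{-2}\log\eta^{-1}$ samples.
\item $\mathrm{Top}(S,\epsilon,\eta)$ returns an arm $a\in S$ which, with probability at least $1-\eta$, satisfies $\theta_a\geq\max_{i\in S}\theta_i-\epsilon$. It takes at most $C|S|\epsilon^{-2}\log\eta^{-1}$ samples. $\mathrm{Bottom}$ does the same for the minimum.
\end{itemize}

\begin{center}
\fbox{\parbox{0.93\textwidth}{\underline{\bf KL-Ladder} \ (parameters $\beta\in(0,1/64]$ and $\kappa\geq1$)

\smallskip
For $B=\kappa,2\kappa,4\kappa,\dots$, run the following \emph{trial with budget $B$}, until a trial returns an arm.
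\begin{enumerate}
\item \textbf{Initialize} $S_0=[n]$ and $\hat G_0=\kappa$.
\item \textbf{For} rounds $r=0,1,2,\dots$ \textbf{do:}
\begin{itemize}
\item If $|S_r|=1$, \textbf{return} its element. Otherwise set
\[
w_r=4^r|S_r|\ ,\qquad \eta_r=\beta(w_r/B)^2\ ,\qquad q_r=\log(e+4^r/\hat G_r)\ ,
\]
\[
\chi_r=w_r\log\frac{1+B/w_r}{\beta}+4^r\log q_r\ .
\]
\item If $\chi_0+\dots+\chi_r>B$, \textbf{abort} the trial.
\item Let $a_r=\mathrm{Top}(S_r,2^{-r},\beta)$ and $b_r=\mathrm{Bottom}(S_r,2^{-r},\beta)$.
\item Run the \emph{gate} $\mathrm{Compare}(a_r,b_r,2^{-r},\eta_r/q_r^4)$.
\item If the gate answers yes, remove each $i\in S_r\setminus\{a_r\}$ for which $\mathrm{Compare}(a_r,i,2^{-r},\eta_r)$ answers yes. Otherwise remove nothing.
\item Let $S_{r+1}$ be the set of remaining arms, and $\hat G_{r+1}=\hat G_r+4^r|S_r\setminus S_{r+1}|$.
\end{itemize}
\end{enumerate}}}
\end{center}

The number $\hat G_r$ estimates the total hardness of the arms removed so far. Thus $q_r$ measures how far the trial has advanced into the current jump. For two arms $q_r$ is of order $r$, and the gate pays the usual iterated logarithm.

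\begin{theorem}\label{thm:upper}
There is a universal $c_0>0$ such that, in either setting, KL-Ladder with $\beta=c_0\delta^2$ and $\kappa=1$ is $\delta$-correct. On every instance it takes at most $CF$ samples in expectation, and at most $CF$ samples with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\mu$ be a regular instance with $n$ arms and jumps $\ell_2,\dots,\ell_n$.
\begin{itemize}
\item[(i)] $\OPT(\mu,\delta)\asymp F_0(\mu)$.
\item[(ii)] For every $\delta$-correct $\mathcal A$ there is a regular instance $\mu'$ with $n$ arms and jumps $\ell_i'\in[\ell_i/2,\ell_i]$, for all $i$, such that $T_{\mathcal A}(\mu')\geq cF(\mu')$.
\end{itemize}
\end{theorem}

For Gaussian arms, part (i) is the theorem of \cite{AKL,YZZ}. We include it because we also need the Bernoulli case.

\begin{theorem}\label{thm:ratio}
Let $L_2,\dots,L_n\in[2,\infty)$, and let $\mathcal C(L)$ be the class of regular instances with $n$ arms and $\ell_m\leq L_m$ for all $m$. Then
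\[
\inf_{\mathcal A\ \delta\text{-correct}}\ \sup_{\mu\in\mathcal C(L)}\frac{T_{\mathcal A}(\mu)}{\OPT(\mu,\delta)}\ \asymp\ 1+\max_{2\leq m\leq n}\frac{\log L_m}{m\log\delta^{-1}}\ .
\]
The algorithm of Theorem~\ref{thm:upper} attains this order for every $L$, without knowing $L$.
\end{theorem}

In particular, fix $\delta$ and an infinite sequence $(L_m)$. The ratio is bounded in $n$ if and only if $L_m\leq e^{O(m)}$. So instance optimality is still possible when the $m$th arm is harder than all lower arms together by a factor doubly exponential in $m$, and this growth rate is the threshold.

\begin{remark}
Part (ii) of Theorem~\ref{thm:lower} cannot hold in general with $\mu'=\mu$, because of part (i). Its proof places the best mean at $\bar\mu$. We claim no lower bound for Bernoulli arms with best mean above $0.9$, or for other bounded distributions. The constants are large and have not been optimized.
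\end{remark}

\subsection{Comparison with previous work}

If $\ell_m>1$ then $h_m>G_m$. Applying this to the smallest such $m\geq i$ gives
\begin{equation}\label{eq:geo}
\sum_{m\geq i:\ \ell_m>1}h_m\leq2h_i\qquad(i\geq2)\ .
\end{equation}
Hence $J\leq H+2h_2\log(1+\log(1+h_2))$, so Theorem~\ref{thm:upper} implies the bound \eqref{eq:sota} of \cite{AKL,YZZ}. (Iterated logarithms in \eqref{eq:mnt} and \eqref{eq:sota} are understood to be truncated below by a positive constant.) Gibbs' inequality with weights proportional to $(k+1)^{-2}$ gives $H\Ent\leq C\sum_ih_i\log(2+k_i)$. So the theorem also implies \eqref{eq:mnt}, and the sub-Gaussian bounds of \cite{KKS,JMNB}.

To see that the improvement is strict, fix $\delta$. With two arms, every algorithm takes order $h_2\log\log h_2$ samples along some sequence $h_2\to\infty$. Now add a third arm of hardness $h_2/\log\log h_2$. Theorem~\ref{thm:upper} then gives $O(h_2\log\log\log\log h_2)$ samples for \emph{every} large $h_2$. If we instead add arms of hardness $h_2/4,h_2/16,\dots$ down to a constant, it gives $O(h_2)$. In both cases \eqref{eq:sota} remains of order $h_2\log\log h_2$. Thus additional suboptimal arms can lower the cost by an unbounded factor. Table~\ref{tab} compares the guarantees on polynomial profiles.

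\begin{table}[h]
\caption{Orders of the bounds for Bernoulli arms with $\mu_1=\frac12$ and $\Delta_i=\frac12(\frac{i-1}n)^\alpha$, for fixed $\alpha$ and $\delta$.}
\label{tab}
\centering
\begin{tabular}{l|ccc}
\toprule
$\alpha$ & $\in(0,1/2)$ & $1/2$ & $\in(1/2,\infty)$\\
\midrule
Bound \eqref{eq:mnt} of \cite{MNT} & $n$ & $n\log n\log\log n$ & $n^{2\alpha}\log n$\\
Bound \eqref{eq:sota} of \cite{AKL} & $n$ & $n\log n\log\log n$ & $n^{2\alpha}\log\log n$\\
Theorem~\ref{thm:upper}, and $\OPT$ & $n$ & $n\log n\log\log n$ & $n^{2\alpha}$\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients come from earlier work. Elimination against a reference arm at geometric accuracies is due to Karnin, Koren and Somekh \cite{KKS}. Chen and Li \cite{CL15} introduced a test that decides whether a round should eliminate at all, with a confidence level set by the round index. They also proved that the two-arm iterated logarithm is paid at almost all scales. Guessed budgets with error allowances tied to the cost of a round are due to Chen, Li and Qiao \cite{CLQ}. From \cite{AKL,YZZ} we take the product bound on premature removals, the method of summing errors over budgets according to the number of unresolved arms, and the counting argument behind the entropy lower bound.

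The new ingredients are the calibration of the gate by $\hat G_r$, its analysis in Lemmas~\ref{lem:gate} and~\ref{lem:ledger}, and the lower bounds at jumps of arbitrary rank. The calibration is analogous to the familiar device of encoding an increasing list of integers by its differences.

\section{Error Control over Infinitely Many Trials}\label{sec:error}

All trials use the same $\beta$, so a direct union bound does not give correctness. The next result shows that their error probabilities are nevertheless summable.

\begin{theorem}\label{thm:error}
For every instance, every $\kappa\geq1$ and every $\beta\leq1/64$,
\[
\sum_{B\in\{\kappa,2\kappa,4\kappa,\dots\}}\P(\text{a trial with budget $B$ returns a suboptimal arm})\leq C\sqrt\beta\ .
\]
\end{theorem}

The idea is as follows. If the budget is too small to separate the top $m$ arms, a trial can return only after many mistakes, which has probability exponentially small in $m$. A given value of $m$ lasts for about $\ell_m$ doublings of the budget. Within that stretch $q_r$ grows, and the gate makes the probabilities summable.

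In this section only, we write $G_m=\kappa+\sum_{j>m}h_j$. Fix a trial with budget $B\geq\kappa$. Round $r$ is \emph{reached} if $S_r$ is defined, and \emph{executed} if in addition the trial neither returns nor aborts in it. Let $W_r=w_0+\dots+w_r$. Since $\chi_s\geq w_s$, every executed round has $W_r\leq B$. Therefore the $\eta_r$ of the executed rounds sum to at most $\beta$.

Put $h_1=\infty$. The removal of arm $i$ in round $r$ is \emph{premature} if $4^r\leq h_i$, that is, if $\theta_1-\theta_i\leq2^{-r}$. Conditionally on the past, an executed round has three properties.
\begin{itemize}
\item[(R1)] Given also $a_r$ and the answer of the gate, the arms are removed independently. Each is removed prematurely with probability at most $\eta_r$.
\item[(R2)] If $4^r\leq h_i$ for all $i\in S_r$, the gate answers yes with probability at most $\eta_r/q_r^4$.
\item[(R3)] If $1,i\in S_r$ and $4^r\geq16h_i$, arm $i$ is removed with probability at least $1-4\beta$.
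\end{itemize}
The first two hold because $\theta_{a_r}\leq\theta_1$ and each comparison uses fresh samples of both arms. For (R3), suppose that Top and Bottom succeed. Then both $\theta_{a_r}-\theta_{b_r}$ and $\theta_{a_r}-\theta_i$ are at least $2\cdot2^{-r}$, and each of the two relevant comparisons fails with probability at most $\beta$.

For $i\geq2$, let $A_{i,r}$ be the event that round $r$ is reached and $1,i\in S_r$. Let $V_i=\sum_r4^r\1_{A_{i,r}}$.

\begin{lemma}\label{lem:trial}
\begin{itemize}
\item[(a)] For $I\subseteq[n]$, all arms of $I$ are removed prematurely with probability at most $\beta^{|I|}$.
\item[(b)] For $i\in[n]$ and $y>0$, arm $i$ is removed prematurely in a round $s$ with $W_s\leq y$ with probability at most $\beta(y/B)^2$.
\item[(c)] If $i\geq2$, $k\geq k_i$ and $r\geq k+4$, then $\P(A_{i,r})\leq C\beta16^{k-r}$. Consequently $\E V_i\leq Ch_i$.
\end{itemize}
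\end{lemma}

\begin{proof}
(a) Let $R_r=\beta-\sum_{s<r}\eta_s\geq0$. Give arm $i$ the value $1$ if it was removed prematurely before round $r$, and the value $R_r$ otherwise. Under the conditioning in (R1), the next values are independent. For an arm not yet removed prematurely, the next value has mean at most $\eta_r+R_{r+1}=R_r$. So the product of the values over $I$, frozen when the trial ends, is a nonnegative supermartingale. It starts at $\beta^{|I|}$, and it ends at $1$ on the event in question.

(b) The value of $W_s$ is known at the start of round $s$. By (R1), the probability is at most $\E\sum_{s:W_s\leq y}\eta_s\leq\beta y^2/B^2$.

(c) Property (R3) applies from round $k+3$ on. Hence $\P(A_{i,r})\leq(4\beta)^{r-k-3}\leq4\beta\,16^{k+4-r}$. Taking $k=k_i$ and summing over $r$ bounds $\E V_i$.
\end{proof}

\begin{lemma}\label{lem:many}
If $m\geq2$ and $B<G_{m-1}/16$, the trial returns an arm with probability at most $2(4\beta)^{m/2}$.
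\end{lemma}

\begin{proof}
Suppose that the trial returns and that, for every $j\geq m$, fewer than $j/2$ arms of $[j]$ are removed prematurely. Take $r$ with $4^r\leq h_m$, and let $n_r=|\{i\in[n]:h_i\geq4^r\}|\geq m$. Any removal of an arm of $[n_r]$ before round $r$ is premature, so more than $n_r/2\geq1$ of these arms remain. The trial therefore cannot return in such a round, and it executes all of them. This gives
\[
B\geq\frac12\sum_{r:\,4^r\leq h_m}4^rn_r\geq\frac12\sum_{i\geq m}4^{k_i}\geq\frac18\sum_{i\geq m}h_i\ .
\]
Together with $B\geq\kappa$ this yields $G_{m-1}\leq9B$, a contradiction. By Lemma~\ref{lem:trial}(a) and a union bound over subsets, a return has probability at most $\sum_{j\geq m}2^j\beta^{j/2}\leq2(4\beta)^{m/2}$.
\end{proof}

\begin{lemma}\label{lem:gate}
If $m\geq2$ and $G_m\leq B<G_{m-1}/16$, the trial returns an arm with probability at most $Cm^3/\log^4(eB/G_m)$.
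\end{lemma}

\begin{proof}
We have $h_m=G_{m-1}-G_m>B$. Hence $4^r\leq h_m$ in every executed round, and every removal from $[m]$ is premature. A trial that returns must make such a removal. Let $\sigma$ be the first round in which it does. Then $[m]\subseteq S_r$ for all $r\leq\sigma$.

Put $z=B/G_m$, $x=G_mz^{1/3}$, $y=G_mz^{2/3}$ and $Z=\kappa+\sum_{i>m}V_i$. We distinguish three cases.

\emph{Case 1: $Z>x$.} Lemma~\ref{lem:trial}(c) gives $\E Z\leq CG_m$. So this case has probability at most $Cz^{-1/3}$.

\emph{Case 2: $Z\leq x$ and $4^\sigma\leq y$.} Here $W_\sigma\leq\frac43m4^\sigma+Z\leq2my$. By Lemma~\ref{lem:trial}(b), applied to each arm of $[m]$, this case has probability at most $4\beta m^3z^{-2/3}$.

\emph{Case 3: $Z\leq x$ and $4^\sigma>y$.} An arm $i>m$ in $S_\sigma$ would give $Z\geq4^\sigma>x$, so $S_\sigma=[m]$. Only arms $i>m$ were removed earlier, so $\hat G_\sigma\leq Z\leq x$. Thus the gate answered yes in a round $r$ with
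\[
S_r=[m]\qquad\text{and}\qquad q_r\geq\log(e+z^{1/3})\ .
\]
Both conditions are known at the start of the round. By (R2) and $\sum_r\eta_r\leq\beta$, this case has probability at most $\beta/\log^4(e+z^{1/3})$.

Since $z\geq1$, each of the three bounds is at most $Cm^3/\log^4(ez)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Fix $m\geq2$ and consider the budgets in $[G_m/16,G_{m-1}/16)$. At most four of them lie below $G_m$, and for these we use Lemma~\ref{lem:many}. For the others we use the geometric mean of the bounds in Lemmas~\ref{lem:many} and~\ref{lem:gate}. The total is at most
\[
8(4\beta)^{m/2}+Cm^{3/2}(4\beta)^{m/4}\sum_{j\geq0}\frac1{\log^2(e2^j)}\leq Cm^{3/2}(4\beta)^{m/4}\ .
\]
As $(4\beta)^{1/4}\leq1/2$, the sum over $m\geq2$ is at most $C\sqrt\beta$.

All remaining budgets satisfy $B\geq G_1/16\geq H/16$. A wrong answer requires the removal of arm~1. In an executed round with $1\in S_r$ we have $\eta_r\leq\beta w_r/B$ and $w_r\leq2\cdot4^r\sum_{i\geq2}\1_{A_{i,r}}$. By (R1), arm 1 is removed with probability at most
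\[
\frac{2\beta}B\sum_{i\geq2}\E V_i\leq\frac{C\beta H}B\ .
\]
These bounds sum to at most $C\beta$.
\end{proof}

\section{Analysis of KL-Ladder}\label{sec:cost}

We now take $\kappa=1$ and again fix a trial with budget $B$. Let $\mathcal E_r=\bigcup_{i\geq2}A_{i,r}$ be the event that round $r$ is reached with arm 1 and some other arm present.

The gate is expensive when $\hat G_r$ is too small, so we must compare $\hat G_r$ with the true tail sums. Let $m_r$ be the smallest $m\geq2$ with $G_m\leq2\hat G_r$. It exists because $G_n=1$. Let $\mathcal K$ be the set of scales of $G_1,\dots,G_{n-1}$. For $k\in\mathcal K$ define
\[
A'_{k,r}=\mathcal E_r\cap\{G_{m_r-1}\text{ has scale }k\}\ ,\qquad \ell^{(k)}=\max\{\ell_m:\ G_{m-1}\text{ has scale }k\}\ .
\]
For each $r$, the events $A'_{k,r}$ partition $\mathcal E_r$.

\begin{lemma}\label{lem:ledger}
On $A'_{k,r}$ we have $\log q_r\leq\log(2+\ell^{(k)})+|r-k|$. If $r\geq k+4$, then $\P(A'_{k,r})\leq C\beta16^{k-r}$.
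\end{lemma}

\begin{proof}
On $A'_{k,r}$ we have $4^r/\hat G_r\leq2\cdot4^r/G_{m_r}\leq2e^{\ell^{(k)}}4^{r-k}$. So $q_r\leq2+\ell^{(k)}+2|r-k|$, which gives the first claim.

Let $r\geq k+4$. If $k$ is the scale of $G_1$, Lemma~\ref{lem:trial}(c) gives
\begin{equation}\label{eq:Er}
\P(\mathcal E_r)\leq C\beta16^{-r}\sum_{i\geq2}h_i^2\leq C\beta16^{k-r}\ ,
\end{equation}
and we are done.

Otherwise let $G_m$ be the largest tail sum of scale $k$, and suppose that $A'_{k,r}$ occurs. Then $m_r>2$, so $2\hat G_r<G_{m_r-1}\leq G_m$. A removal of arm $i$ that is not premature adds more than $h_i$ to $\hat G$. Hence the arms $i>m$ that are in $S_r$, or were removed prematurely before round $r$, have total hardness more than $G_m/2$.

Consider a removal in a round $s<r$. It implies $4^s\leq\hat G_r\leq G_m$. Round $r-1$ was executed, so $4^r|S_r|\leq4B$. Each arm of $S_r$ contributes at most $\frac434^s$ to $W_s$, and an arm removed in round $s'<r$ contributes at most $\frac434^{s'}$. Therefore
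\[
W_s\leq\tfrac43\big(4^s|S_r|+\hat G_r\big)\leq2G_m|S_r|\leq y\ ,\qquad\text{where }y=8G_mB4^{-r}\ .
\]
Call an arm $i>m$ \emph{flagged} if $A_{i,r}$ occurs, or if it is removed prematurely in a round $s$ with $W_s\leq y$. We have shown that on $A'_{k,r}$ the flagged arms have total hardness more than $G_m/2$. Every $i>m$ has $k_i\leq k$. By Lemma~\ref{lem:trial}(b,c), it is flagged with probability at most $C\beta16^{k-r}$. The expected flagged hardness is thus at most $C\beta16^{k-r}G_m$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For small $c_0$, Theorem~\ref{thm:error} bounds the error probability by $\delta$. An executed round takes at most $C\chi_r$ samples, so a trial takes at most $CB$. We will show that, for a universal $K$,
\begin{equation}\label{eq:abort}
\P(\text{the trial aborts})\leq2\beta\qquad\text{whenever }B\geq KF\ .
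\end{equation}
This suffices. Let $B_*\leq2KF$ be the first budget that is at least $KF$. The trials up to $B_*$ take at most $CF$ samples. The trial with budget $2^jB_*$ is run with probability at most $(2\beta)^j$. Almost sure stopping and both sample bounds follow.

To prove \eqref{eq:abort}, let $X=\sum_r\chi_r\1_{\mathcal E_r}$. Arm 1 is removed with probability at most $\beta$. If it is not removed and the trial aborts, then $X>B$. So it is enough to show $\P(X>B)\leq\beta$.

\smallskip
\textbf{Splitting the cost.} Put $v_r=\sum_kH_k4^{-|r-k|}$, so that $\sum_rv_r\leq2H$. For all $v,w>0$,
\[
w\log(1+B/w)\leq v+w\log(1+B/v)\ .
\]
This is clear for $w\geq v$, and for $w<v$ it follows from $w\log(v/w)\leq v$. Also, for each $i\geq2$,
\[
\log(1+B/v_r)\leq\log(1+B/H_{k_i})+2|r-k_i|\ .
\]
On $\mathcal E_r$ we have $w_r\leq2\cdot4^r\sum_i\1_{A_{i,r}}$. Combining these facts with Lemma~\ref{lem:ledger} gives
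\begin{equation}\label{eq:X}
X\leq2H+2\sum_{i\geq2}\sum_r4^r\big(\xi_i+2|r-k_i|\big)\1_{A_{i,r}}+\sum_{k\in\mathcal K}\sum_r4^r\big(\xi_k'+|r-k|\big)\1_{A'_{k,r}}\ ,
\end{equation}
where $\xi_i=\log\big((1+B/H_{k_i})/\beta\big)$ and $\xi_k'=\log(2+\ell^{(k)})$. Define
\[
\Phi=\sum_{i\geq2}4^{k_i}\xi_i+\sum_{k\in\mathcal K}4^k\xi_k'\ .
\]
In \eqref{eq:X}, the term $2H$ and the terms with $r<k_i+4$ or $r<k+4$, respectively, always sum to at most $C\Phi$. By Lemmas~\ref{lem:trial}(c) and~\ref{lem:ledger}, the remaining terms have total expectation at most $C\beta\Phi$. Markov's inequality now gives $\P(X>B)\leq\beta$, provided that $\Phi/B$ is below a small universal constant.

\smallskip
\textbf{Bounding $\Phi$.} The first sum in $\Phi$ is at most $H\big(\log\beta^{-1}+\Ent+\log(1+B/H)\big)$. For the second, note that $\sum_{k\in\mathcal K}4^k\leq\frac43G_1\leq3H$. Let $m$ attain the maximum defining $\ell^{(k)}$. If $\ell_m>1$, then $4^k\leq G_{m-1}\leq2h_m$. Different $k$ give different $m$, so the second sum is at most $CH+2J$. Thus
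\[
\Phi\leq CF+H\log(1+B/H)\ .
\]
Since $F\geq H$, for $B\geq KF$ we get $\Phi/B\leq(C+\log(1+K))/K$. A large enough $K$ proves \eqref{eq:abort}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:lower}(i)]
Run KL-Ladder with $\beta=c_0\delta^2$ and $\kappa=H(\mu)$. By Theorem~\ref{thm:error}, it errs with probability at most $\delta$ on every instance.

On any instance, let $k$ be the scale of $1+H$. Since $\hat G_r\geq\kappa$, we have $\log q_r\leq\xi'+|r-k|$ with $\xi'=\log(2+\log(1+H/\kappa))$. So we may replace the last sum of \eqref{eq:X} by $\sum_r4^r(\xi'+|r-k|)\1_{\mathcal E_r}$, and use \eqref{eq:Er} in place of Lemma~\ref{lem:ledger}. The same proof then gives \eqref{eq:abort} with $F_0+H\xi'$ in place of $F$. Hence the algorithm stops almost surely on every instance, after at most $C(\kappa+F_0+H\xi')$ samples in expectation. On each labeling of $\mu$ this is at most $CF_0$.
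\end{proof}

\section{Lower Bounds}\label{sec:lower}

Fix a $\delta$-correct algorithm $\mathcal A$. By relabeling the arms at random, we may assume that the expected number of pulls of an arm does not depend on the labeling. This leaves $T_{\mathcal A}$ unchanged. All arms in this section are Bernoulli, or Gaussian, with means in $[0,\bar\mu]$. Let $N_i$ be the number of pulls of arm $i$, and let $D$ be the Bernoulli KL divergence.

For mean vectors with $\nu\leq\lambda$ coordinatewise, put
\[
d(\nu,\lambda)=\sum_{i:\,\nu_i<\lambda_i}\E_\nu[N_i]\,\big(\theta(\lambda_i)-\theta(\nu_i)\big)^2\ .
\]
Let $E$ be an event determined by the run, on which the algorithm stops. The change-of-measure inequality \cite[Lemma~1]{KCG} and Lemma~\ref{lem:basic}(c) give
\begin{equation}\label{eq:com}
D\big(\P_\nu(E),\P_\lambda(E)\big)\leq\sum_i\E_\nu[N_i]\KL(\nu_i,\lambda_i)\leq100\,d(\nu,\lambda)\ .
\end{equation}
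The first inequality follows from the chain rule and data processing at a finite horizon, by letting the horizon grow. It does not require the algorithm to stop under $\lambda$.

Let $O_j$ be the event that the algorithm stops and returns an arm other than $j$. Then
\begin{equation}\label{eq:tie}
\P_\lambda(O_j)\leq\delta\qquad\text{whenever }\lambda_j=\max_i\lambda_i>0\ .
\end{equation}
To see this when there are ties, lower the other maximal means slightly, and use the continuity of finite-horizon probabilities in the means.

The next lemma is the counting argument of \cite{CL15,AKL,YZZ}, in a form that allows any number of tied arms.

\begin{lemma}\label{lem:count}
There is a universal $C_1\geq2$ with the following property. Let $\lambda_j=\max_i\lambda_i>0$ and $t\geq1$. Consider the regular instances $\nu\leq\lambda$, in any labeling, whose best arm is not $j$ and which satisfy $d(\nu,\lambda)\leq t$. The numbers $x_\nu=(\theta(\lambda_j)-\theta(\nu_j))^{-2}$ have at most $e^{C_1t}$ different scales.
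\end{lemma}

\begin{proof}
Fix such a $\nu$ and write $x=x_\nu$. The event $O_j\cap\{N_j\leq x/5000\}$ depends on at most $x/5000$ rewards of arm $j$. Raising $\nu_j$ to $\lambda_j$ changes the law of these rewards by at most $0.02$ in KL divergence, and so by at most $0.1$ in total variation. By \eqref{eq:tie}, the event has $\P_\nu$-probability at most $\delta+0.1\leq0.2$.

Since $\E_\nu N_j\leq tx$, we also have $\P_\nu(N_j>5tx)\leq0.2$. As $\P_\nu(O_j)\geq0.9$, the event
\[
E_\nu=O_j\cap\{x/5000<N_j\leq5tx\}
\]
has $\P_\nu(E_\nu)\geq1/2$. Now \eqref{eq:com} and $D(p,q)\geq p\log(1/q)-\log2$ give $\P_\lambda(E_\nu)\geq e^{-200t}/4$.

Choose one $\nu$ for each scale that occurs. Any value of $N_j$ lies in at most $2+\log_4(25000t)$ of the corresponding windows. By \eqref{eq:tie}, the number of scales is at most $4e^{200t}\delta\,(2+\log_4(25000t))\leq e^{C_1t}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:lower}(i)]
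We follow \cite{AKL,YZZ}, and may assume $T_{\mathcal A}(\mu)<\infty$. Let $t_i=\E_\mu[N_i]/h_i$ for $i\geq2$. Raise $\mu_i$ to $\mu_1$, and apply \eqref{eq:com} and \eqref{eq:tie} to $O_i$. This gives $100t_i\geq D(1-\delta,\delta)\geq\frac12\log\delta^{-1}$. Hence $T_{\mathcal A}(\mu)\geq cH\log\delta^{-1}$.

For $t\geq1$, let $I=\{i\geq2:t_i\leq t\}$. If $I$ is not empty, let $j$ be a member with the smallest mean, and let $\lambda$ be $\mu$ with coordinate $j$ raised to $\mu_1$. For $i\in I$, let $\nu$ be $\mu$ with coordinates $i$ and $j$ exchanged. Then $\nu\leq\lambda$ and $x_\nu=h_i$. By the symmetry of the algorithm, $d(\nu,\lambda)\leq t_i+t_j\leq2t$. By Lemma~\ref{lem:count}, the arms of $I$ occupy at most $e^{2C_1t}$ scales.

For each occupied scale let $s_k=\min\{t_i:k_i=k\}$. We obtain
\[
\sum_ke^{-3C_1s_k}\leq\sum_{t=1}^\infty e^{2C_1t}e^{-3C_1(t-1)}\leq C\ .
\]
Gibbs' inequality then gives $H\Ent\leq3C_1\sum_kH_ks_k+CH\leq CT_{\mathcal A}(\mu)$.
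\end{proof}

We now apply Lemma~\ref{lem:count} with the top $m$ arms tied. The next lemma selects a costly value of $h_m$ that does not depend on the arms $2,\dots,m-1$. This is what allows us to charge all the jumps on one instance. Put $\ell_0=e^{2C_1}$.

\begin{lemma}\label{lem:select}
Fix $m\in\{2,\dots,n\}$, means $\mu_1=\bar\mu>\mu_{m+1}\geq\dots\geq\mu_n$, and a number $\ell\geq\ell_0$. There is an $x$ with $\log(1+x/G_m)\in[\ell/2,\ell]$ such that every ordered regular instance with these means and with $h_m=x$ satisfies
\[
\sum_{i=2}^m\frac{\E N_i}{h_i}\geq\frac{\log\ell}{2C_1}\ .
\]
\end{lemma}

\begin{proof}
Let $\lambda=(\bar\mu,\dots,\bar\mu,\mu_{m+1},\dots,\mu_n)$. For an instance $\nu$ as in the statement, the left side equals $d(\nu,\lambda)$. Apply Lemma~\ref{lem:count} with $j=m$ and $t=\log\ell/(2C_1)$. The values $x$ for which some such instance violates the inequality occupy at most $\sqrt\ell$ scales. The allowed values of $x$ form an interval whose endpoints have ratio $e^{\ell/2}+1$. This interval meets at least $\ell/3>\sqrt\ell$ scales.
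\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Put $\mu_1'=\bar\mu$, and choose $\ell_n',\ell_{n-1}',\dots,\ell_2'$ in this order. Each choice determines $h_m'=G_m'(e^{\ell_m'}-1)$. Let $M=\{m:\ell_m\geq\ell_0\}$. For $m\notin M$, keep $\ell_m'=\ell_m$. For $m\in M$, take the value given by Lemma~\ref{lem:select} with $\ell=\ell_m$.

We check that each step gives a valid mean, in the right order. First, either $h_n'=h_n$ or $h_n'\geq4$. Since $\theta(\bar\mu)\geq\max\{\theta_1,1/2\}$, we have $h_n'\geq\theta(\bar\mu)^{-2}$ in both cases, so $\mu_n'\geq0$. Next, $h_m'\geq h_{m+1}'$ is equivalent to
\[
e^{\ell_m'}+e^{-\ell_{m+1}'}\geq2\ .
\]
This is clear for $m\in M$. For $m\notin M$ it is inherited from $\mu$, because $\ell_{m+1}'\leq\ell_{m+1}$.

The resulting instance $\mu'$ satisfies the inequality of Lemma~\ref{lem:select} for every $m\in M$. Multiply by $h_m'$ and sum over $M$. Since $\ell_m'>1$ on $M$, \eqref{eq:geo} gives
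\[
\sum_{m\in M}\frac{h_m'\log\ell_m}{2C_1}\leq\sum_{i\geq2}\frac{\E_{\mu'}N_i}{h_i'}\sum_{m\in M,\ m\geq i}h_m'\leq2T_{\mathcal A}(\mu')\ .
\]
The ranks outside $M$ contribute at most $H(\mu')\log(1+\ell_0)$ to $J(\mu')$. Together with part (i), this proves $F(\mu')\leq CT_{\mathcal A}(\mu')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Let $\Lambda=\max_m(\log L_m)/m$. On $\mathcal C(L)$ we have $\log(1+\ell_m)\leq2\log L_m\leq4(m-1)\Lambda$. By \eqref{eq:geo},
\[
J\leq H+4\Lambda\sum_{m:\,\ell_m>1}(m-1)h_m=H+4\Lambda\sum_{i\geq2}\ \sum_{m\geq i:\,\ell_m>1}h_m\leq(1+8\Lambda)H\ .
\]
Theorems~\ref{thm:upper} and~\ref{thm:lower}(i) now give the upper bound.

For the lower bound, the ratio is always at least one. So it suffices to treat each $m$ with $L_m\geq\ell_0$. Put $\mu_1=\bar\mu$ and $h_{m+1}=\dots=h_n=4$. Take $x$ from Lemma~\ref{lem:select} with $\ell=L_m$, and set $h_2=\dots=h_m=x$. Note that $x\geq4G_m$.

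This instance has $\ell_m\leq L_m$, and all its other jumps are at most $\log5<2$. So it belongs to $\mathcal C(L)$. It has $H\leq mx$ and $\Ent\leq\log2$, whence $\OPT\leq Cmx\log\delta^{-1}$. On the other hand, Lemma~\ref{lem:select} gives $T_{\mathcal A}\geq x\log L_m/(2C_1)$. The ratio is therefore at least $c\log L_m/(m\log\delta^{-1})$.
\end{proof}

\section{Large Contests}\label{sec:profiles}

We first derive Table~\ref{tab}, allowing constants to depend on $\alpha$. Let $\Delta_i=\frac12((i-1)/n)^\alpha$ in the bounded setting. Then $h_i$ is of order $(n/(i-1))^p$, with $p=2\alpha$ if $\mu_1=1/2$ and $p=\alpha$ if $\mu_1=1$. The hardness $h_n$ and the ratios $h_i/h_{i+1}$ are bounded. So all jumps are bounded, and $J=O(H)$.

Moreover $H_k=O(n4^{k(1-1/p)})$, and only scales with $4^k=O(n^p)$ occur. For $p\neq1$ this gives $H=\Theta(n^{\max\{1,p\}})$ and $\Ent=O(1)$. For $p=1$ it gives $H=\Theta(n\log n)$ and $\Ent=\log\log n+O(1)$. The table follows. For $\mu_1=1$, the case considered in \cite{MNT}, and $\alpha>1$, the upper bound at fixed $\delta$ improves from $n^\alpha\log n$ to $n^\alpha$.

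The profile need not be smooth for the additive term to disappear.

\begin{proposition}
Draw the means of $n\geq2$ Bernoulli arms independently and uniformly from $[0.1,0.9]$. For the algorithm $\mathcal A$ of Theorem~\ref{thm:upper}, the expectation of $T_{\mathcal A}(\mu)/\OPT(\mu,\delta)$ is at most a universal constant.
\end{proposition}

\begin{proof}
Here $h_i\asymp\Delta_i^{-2}$. With $\Delta_{n+1}=1$ and $Y_m=\log(\Delta_{m+1}/\Delta_m)\geq0$, we have $\ell_m\leq C+2Y_m$. Theorem~\ref{thm:ratio} with $L_m=\max\{2,\ell_m\}$ bounds the ratio by $C(1+\sum_mY_m/m)$.

Given the largest mean, the gaps are the order statistics of $n-1$ independent uniform variables on $[0,\mu_1-0.1]$. So for $m<n$, the quotient $\Delta_m/\Delta_{m+1}$ has the $\mathrm{Beta}(m-1,1)$ law, and $\E Y_m=1/(m-1)$. Finally, $\Delta_n$ is at least the distance between the first two means drawn, so $\E Y_n\leq C$.
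\end{proof}

\appendix

\section{Proofs for Section~\ref{sec:main}}

The facts in this appendix are standard. We prove them in the form used above.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] In both settings, the mean $\hat\mu$ of $t$ rewards of arm $i$ satisfies $\P(|\theta(\hat\mu)-\theta_i|\geq x)\leq2e^{-tx^2}$.
\item[(b)] In the bounded setting, $\max\{1,1/D_i^*\}\leq h_i\leq5\max\{1,1/D_i^*\}$.
\item[(c)] Bernoulli, respectively Gaussian, laws with means $0\leq x\leq y\leq\bar\mu$ satisfy $\KL(x,y)\leq100(\theta(y)-\theta(x))^2$.
\end{itemize}
\end{lemma}

\begin{proof}
The sub-Gaussian cases are immediate. In the bounded setting, let $g=|\theta(x)-\theta(y)|$ and
\[
f(s)=-\log\big(x^sy^{1-s}+(1-x)^s(1-y)^{1-s}\big)\ ,\qquad 0<s<1\ .
\]
Then $f(1/2)=-\log\cos(\pi g/2)\geq g^2$.

(a) Jensen's inequality gives $D(x,y)\geq2f(1/2)$. Combine this with Hoeffding's bound \cite{Hoeffding}, which states that $\P(\hat\mu\geq u)\leq e^{-tD(u,\mu_i)}$ for $u\geq\mu_i$, and with its counterpart for the lower tail.

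(b) The Chernoff information is $\sup_sf(s)$. As $f$ is concave and nonnegative, this lies between $f(1/2)$ and $2f(1/2)$. If $g\leq1/2$, then $2f(1/2)\leq5g^2$. If $g>1/2$, then $g^{-2}<4$.

(c) For $y>0$,
\[
D(x,y)\leq\frac{(y-x)^2}{y(1-y)}\leq40(\sqrt y-\sqrt x)^2\leq40(\pi/2)^2g^2\leq100g^2\ .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sub}
For $\epsilon\leq1$ and $\eta\leq1/2$, there are subroutines Compare, Top and Bottom with the properties stated in Section~\ref{sec:main}.
\end{lemma}

\begin{proof}
Compare draws $\lceil16\epsilon^{-2}\log(4/\eta)\rceil$ rewards for each of its two arguments. It answers yes if $\theta(\hat\mu_a)-\theta(\hat\mu_b)\geq3\epsilon/2$. By Lemma~\ref{lem:basic}(a), both estimates have error less than $\epsilon/4$ with probability at least $1-\eta$.

Top is median elimination \cite{EMM}. In stage $j\geq1$, estimate $\theta_i$ for each remaining arm to accuracy $\epsilon_j=(3/4)^j\epsilon/6$, with failure probability at most $2^{-j}\eta/3$ per arm. Keep the empirically better half, rounded up, and stop when one arm is left.

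By Markov's inequality, with probability at least $1-2^{-j}\eta$, the best remaining arm is estimated accurately and fewer than half of the estimates are inaccurate. Then some retained arm is estimated accurately, so the largest remaining $\theta_i$ drops by at most $2\epsilon_j$. These losses sum to at most $\epsilon$, and the failure probabilities to at most $\eta$.

Stage $j$ involves at most $2^{2-j}|S|$ arms. The total number of samples is therefore at most
\[
C|S|\epsilon^{-2}\sum_{j\geq1}(8/9)^j(j+\log\eta^{-1})\leq C|S|\epsilon^{-2}\log\eta^{-1}\ .
\]
Bottom is symmetric.
\end{proof}

\end{document}
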